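\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\N}{N}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\bme}{\hat\sigma^2_{\mathrm{BM},f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\xrightarrow{d}}
\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\title{Exact accuracy of the normal approximation for the MCMC variance
estimator: a two-sided Berry--Esseen theorem for batch means}
\author{Claude}
\date{Autonomous unpublished manuscript}

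\begin{document}
\maketitle

\begin{abstract}
The batch means estimator is a standard tool for estimating the variance in the
Markov chain central limit theorem. Chakraborty, Bhattacharya and Khare proved
that it is asymptotically normal for stationary, reversible, geometrically
ergodic chains and functions with eight moments. We determine when asymptotic
normality holds and how fast it sets in. For chains with an $L^2$ spectral gap,
reversible or not, and square integrable functions, we prove a Berry--Esseen
bound whose constant depends only on the gap, together with a converse. The two
bounds have the same order whenever the leading term of the bias is negative, as
it typically is for two-block Gibbs samplers. They also yield a necessary and
sufficient condition for the central limit theorem. For batch size $\sqrt n$ the
condition is that the function has tails $o(x^{-8/3})$. When the leading bias is
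negative, the best possible rate is $n^{-1/4}$, and it is attained exactly when
the batch size has order $\sqrt n$ and the tails are $O(x^{-10/3})$. The upper
bound extends to all geometrically ergodic chains, with an arbitrarily small loss
in the moment condition. Two examples illustrate the results.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates an integral
$E_\pi f=\int_\X f\,d\Pi$ by the average $\bar f_n=n^{-1}\sum_{i=1}^nf(X_i)$ along
a Markov chain with invariant distribution $\Pi$. Under suitable conditions
\cite{jones}, $\sqrt n(\bar f_n-E_\pi f)\dto\N(0,\sigma_f^2)$, where
\begin{equation}\label{mcmcvar}
\sigma_f^2=\gamma_0+2\sum_{k\ge1}\gamma_k,\qquad
\gamma_k=\cov_\pi(f(X_0),f(X_k)),
\end{equation}
is the \emph{MCMC variance}. Standard errors, effective sample sizes and stopping
rules all require an estimate of this quantity.

The batch means method cuts the output into $a_n=\lfloor n/b_n\rfloor$ consecutive
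batches of length $b_n$ and discards what is left over. If $\bar Y_k$ is the
average of $f$ over the $k$-th batch and $\bar Y$ is the average of the
$\bar Y_k$, the estimator is
\begin{equation}\label{bme}
\bme=\frac{b_n}{a_n-1}\sum_{k=1}^{a_n}(\bar Y_k-\bar Y)^2 .
\end{equation}
Its consistency, bias and mean squared error are well understood
\cite{song,flegal}. A confidence interval for $\sigma_f^2$ needs more, namely the
central limit theorem (CLT)
\begin{equation}\label{clt}
\sqrt{a_n}\,\bigl(\bme-\sigma_f^2\bigr)\dto\N(0,2\sigma_f^4).
\end{equation}

Sherman and Goldsman \cite{sherman} obtained \eqref{clt} under uniform mixing and
twelve moments. Chakraborty, Bhattacharya and Khare \cite[Theorem 2.1]{cbk}, whose
paper is our starting point, proved it for stationary, reversible, geometrically
ergodic chains, assuming $E_\pi f^8<\infty$, $a_n,b_n\to\infty$ and
$\sqrt{a_n}/b_n\to0$. Pengel and Bierkens \cite{pengel} later derived a CLT from a
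strong invariance principle. Their result covers non-reversible and polynomially
ergodic processes, for sufficiently long batches. In the time series literature,
asymptotic normality is known for related block estimators under $\rho$-mixing
\cite{peligrad}, and for lag window estimators of causal processes with four
moments \cite{liuwu}. Lahiri \cite{lahiri} gives Edgeworth expansions, and hence
rates, for sums of block variables. His expansions of distribution functions
require a conditional Cram\'er condition and, for squared block sums, more than
six moments. All these results give sufficient conditions. We know of no necessary
and sufficient condition for \eqref{clt}, and of no rate of convergence for Markov
chains under low moments.

This paper supplies both. Write $f_0=f-E_\pi f$ and
\begin{equation}\label{defL}
L_n=\sqrt{a_n}\;E_\pi\left[\frac{f_0^2}{\sigma_f^2}
\min\Bigl(1,\frac{f_0^2}{\sigma_f^2\,b_n\sqrt{a_n}}\Bigr)\right].
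\end{equation}
Apart from the scale $\sigma_f$, this number depends only on the distribution of
$f$ under $\Pi$. We show that for any chain with a spectral gap, the Kolmogorov
distance in \eqref{clt} is at most a constant multiple of
\[
\frac1{\sqrt{a_n}}+\frac{\sqrt{a_n}}{b_n}+L_n .
\]
The three terms come from skewness, bias and large values of $f$. If
$\sum_kk\gamma_k>0$, the sum, truncated at one, is the exact order of the
distance. Whatever the sign of that series, for the chains and batch sizes of
\cite{cbk} the CLT holds \emph{if and only if} $L_n\to0$. For $b_n\asymp\sqrt n$
this replaces eight moments by slightly less than $8/3$.

Section~\ref{sec_main} states and proves the main results.
Section~\ref{sec_illus} works out two examples. The estimates that concern a
single batch are proved in the Appendix.

\section{A Two-Sided Berry--Esseen Theorem for the Batch Means Estimator}
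\label{sec_main}

We begin with notation. The chain $(X_i)_{i\ge0}$ takes values in a standard Borel
space $\X$, has transition kernel $K$, and is stationary unless we say otherwise.
We also write $K$ for the Markov operator on the space $L_0^2(\pi)$ of centered
square integrable functions, and $\lambda=\|K\|$ for its norm there. The chain has
a \emph{spectral gap} if $\lambda<1$. Every reversible geometrically ergodic chain
has one \cite{rr}. If $\lambda<1$ and $u=(I-K)^{-1}f_0$, then
$\sigma_f^2=\|u\|_2^2-\|Ku\|_2^2$. Together with $|\gamma_k|\le\lambda^k\gamma_0$,
this gives
\begin{equation}\label{varcomp}
\frac{1-\lambda}{1+\lambda}\,\gamma_0\le\sigma_f^2\le
\frac{1+\lambda}{1-\lambda}\,\gamma_0 .
\end{equation}
In this case the CLT for $\bar f_n$ holds for every square integrable $f$
\cite{gordin}.

Let $v_b=b\var_\pi\bar f_b$, so that
$\sigma_f^2-v_b=2b^{-1}\sum_{k\ge1}\min(k,b)\gamma_k$. Define
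\[
T_n=\sqrt{\frac{a_n}2}\;\frac{\bme-\sigma_f^2}{\sigma_f^2},\qquad
B_n=\sqrt{\frac{a_n}2}\;\frac{\sigma_f^2-v_{b_n}}{\sigma_f^2},\qquad
\Gamma=2\sum_{k\ge1}k\gamma_k .
\]
Thus $T_n+B_n$ is the standardized estimator centered at $v_{b_n}$. The
autocovariances decay geometrically in all our results, so as $b_n\to\infty$,
\begin{equation}\label{bias}
B_n=\frac{\Gamma+o(1)}{\sqrt2\,\sigma_f^2}\,\frac{\sqrt{a_n}}{b_n}.
\end{equation}
With $\Phi$ the standard normal distribution function, put
\[
\Delta_n=\sup_x|P(T_n\le x)-\Phi(x)|,\qquad
\Delta_n^*=\sup_x|P(T_n+B_n\le x)-\Phi(x)| .
\]
We write $x_n\asymp y_n$ if $x_n/y_n$ is bounded away from $0$ and $\infty$ for
large $n$.

\begin{theorem}\label{thm_main}
Suppose that $\lambda<1$ and $0<\var_\pi f<\infty$.
\begin{enumerate}
\item There is a constant $C$, depending only on $\lambda$, such that for all
$a_n\ge2$ and $b_n\ge1$,
\[
\Delta_n^*\le C\bigl(a_n^{-1/2}+L_n\bigr),\qquad
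\Delta_n\le C\bigl(a_n^{-1/2}+\sqrt{a_n}/b_n+L_n\bigr).
\]
\item If $a_n,b_n\to\infty$, then
\[
\Delta_n^*+\frac{\log b_n}{b_n}\asymp
\min\bigl(1,\;a_n^{-1/2}+L_n\bigr)+\frac{\log b_n}{b_n}.
\]
\item If $a_n,b_n\to\infty$ and $\Gamma>0$, then
\[
\Delta_n\asymp\min\bigl(1,\;a_n^{-1/2}+\sqrt{a_n}/b_n+L_n\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm_main}, let $a_n,b_n\to\infty$.
\begin{enumerate}
\item $T_n+B_n\dto\N(0,1)$ if and only if $L_n\to0$. In particular, if
$\sqrt{a_n}/b_n\to0$, then \eqref{clt} holds if and only if $L_n\to0$.
\item If $\Gamma>0$, then \eqref{clt} holds if and only if $L_n\to0$ and
$\sqrt{a_n}/b_n\to0$.
\item If $b_n\asymp n^\beta$ with $0<\beta<1$, then $L_n\to0$ if and only if
$\Pi(|f|>x)=o(x^{-4/(1+\beta)})$.
\item If $\Gamma>0$, then $\liminf n^{1/4}\Delta_n>0$. Moreover,
$\Delta_n=O(n^{-1/4})$ if and only if $b_n\asymp\sqrt n$ and
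$\Pi(|f|>x)=O(x^{-10/3})$.
\end{enumerate}
If the chain is Harris ergodic, (i) and (ii) hold for every initial distribution.
\end{corollary}

A non-reversible geometrically ergodic chain need not have a spectral gap. The
next theorem covers such chains.

\begin{theorem}\label{thm_geo}
Suppose that the chain is Harris and geometrically ergodic, that
$E_\pi|f|^p<\infty$ for some $p>2$, and that $\sigma_f>0$. Let $2<q\le4$ and
$q<p$. There is a constant $C$ such that for all $a_n\ge2$ and $b_n\ge1$,
\[
\Delta_n^*\le C\Bigl(a_n^{-1/2}+n(nb_n)^{-q/4}+\frac{(\log n)^4}{b_n}\Bigr),
\qquad \Delta_n\le\Delta_n^*+C\frac{\sqrt{a_n}}{b_n}.
\]
Consequently, if $b_n\asymp n^\beta$ with $0<\beta<1$ and $p>4/(1+\beta)$, then
$T_n+B_n\dto\N(0,1)$ for every initial distribution. If $b_n\asymp\sqrt n$ and
$p>10/3$, then $\Delta_n=O(n^{-1/4})$.
\end{theorem}

\begin{remark}[\textbf{Proof technique}]
The upper bound uses Nagaev's operator method (see \cite{herve}) with one batch as
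one time step. We use it in an elementary form that resembles Heinrich's
factorization for $m$-dependent sums \cite{heinrich}. The sample mean is removed
by a concentration argument in the spirit of \cite{chenshao}. Reversing a
Berry--Esseen inequality by means of a smooth test function is a known idea for
independent sums \cite{hall,hallbarbour}. Here two further steps are needed. We
show that large values of $f$ cannot cancel inside a batch
(Propositions~\ref{prop_nocancel} and~\ref{prop_lower}), and we choose a test
function on which skewness, bias and large values all act with the same sign.
\end{remark}

\begin{remark}[\textbf{Discussion of assumptions}]
If $K$ is self-adjoint and positive and $Kf_0\ne0$, then $\gamma_k\ge0$ and
$\gamma_2>0$, so $\Gamma>0$. This is the case in which \cite[Lemma 2.2]{cbk}
bounds the bias from below, and the marginal chains of two-block Gibbs samplers
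have such operators. The term $b_n^{-1}\log b_n$ in Theorem~\ref{thm_main}(ii)
cannot be replaced by $o(1/b_n)$: for independent normal observations,
$L_n\asymp1/b_n$ while $\Delta_n^*=O(a_n^{-1/2})$. We do not know whether the
logarithm is needed. Our rates are for the stationary chain, and we do not treat
the polynomially ergodic processes of \cite{pengel}.
\end{remark}

\begin{remark}[\textbf{The converse needs the gap}]
Let $(e_i)$ be i.i.d.\ standard normal, and let $(\xi_i)$ be an independent
i.i.d.\ sequence with finite variance. The chain $X_i=(e_i,\xi_i,\xi_{i+1})$ is
uniformly ergodic. For $f(X_i)=e_i+\xi_{i+1}-\xi_i$ the batch sums telescope, and
the $\xi_i$ change $T_n$ by $O_P(b_n^{-1/2}+\sqrt{a_n}/b_n)$. So \eqref{clt} holds
when $a_n\to\infty$ and $\sqrt{a_n}/b_n\to0$, with no further condition on the
tails.
\end{remark}

\begin{remark}[\textbf{Choice of $a_n$ and $b_n$}]
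The order $b_n\asymp n^{1/3}$, which minimizes the mean squared error, is excluded
in \cite{cbk,pengel}. If $b_n\sim cn^{1/3}$, then Corollary~\ref{cor} and
\eqref{bias} show that
$\sqrt{a_n}(\bme-\sigma_f^2)\dto\N(-c^{-3/2}\Gamma,\,2\sigma_f^4)$ if and only if
$\Pi(|f|>x)=o(x^{-3})$. If $E_\pi f^4<\infty$, then $L_n=O(1/b_n)$ for every
choice of batch size.
\end{remark}

We now fix the conventions used in the proofs. We call the assumptions of
Theorem~\ref{thm_main} setting (G), and those of Theorem~\ref{thm_geo} setting
(E). We normalize so that $E_\pi f=0$ and $\sigma_f=1$, take $n=a_nb_n$, and drop
the subscript $n$. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line
to line. They depend only on $\lambda$ in (G), and on the chain, $f$, $p$ and $q$
in (E). Put
\[
\text{(G):}\quad\vartheta=1,\quad \ell(x)=E_\pi[f^2\min(1,f^2/x)];\qquad\qquad
\text{(E):}\quad\vartheta=p/q,\quad \ell(x)=x^{1-q/2}.
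\]
Let $L=\sqrt a\,\ell(b\sqrt a)$. This is \eqref{defL} in (G) and $n(nb)^{-q/4}$ in
(E). In both settings
\begin{equation}\label{ellprop}
\ell(x/s)\le(1+s)\,\ell(x)\quad(x,s>0),\qquad c/x\le\ell(x)\le C\quad(x\ge1),
\qquad L\ge c/b .
\end{equation}
Indeed, $\ell(x)$ is nonincreasing and $x\ell(x)$ is nondecreasing. In (G),
$c\le\ell(1)\le C$ follows from \eqref{varcomp} and Jensen's inequality for the
convex function $y^2/(1+y)\le\min(y,y^2)$.

If $1<r<\infty$ and $\xi$ is a complex function of $(X_i)_{i\ge j+d}$, then
\begin{equation}\label{mix}
\|E(\xi\mid X_0,\dots,X_j)-E\xi\|_r\le C\rho^d\|\xi\|_{\vartheta r},
\end{equation}
and the same holds for the time-reversed chain. We use only finitely many $r$. In
(G), \eqref{mix} follows from the Riesz--Thorin theorem, because $K^d-\Pi$ and its
adjoint have norm at most $\lambda^d$ on $L^2$ and at most $2$ on $L^1$ and
$L^\infty$. In (E), the strong mixing coefficients $\alpha(d)$ decay geometrically
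\cite[Theorem 3.7]{bradley}. Then \eqref{mix} follows by duality from Davydov's
inequality $|\cov(\xi',\xi)|\le C\alpha(d)^{1-1/r_1-1/r_2}\|\xi'\|_{r_1}\|\xi\|_{r_2}$
for variables separated by $d$ steps \cite{davydov}. In particular
$|\gamma_k|\le C\rho^k$, so $v=v_b$ satisfies
\begin{equation}\label{vbound}
|v-1|\le C/b,\qquad |B|\le C\sqrt a/b .
\end{equation}

Let $Z_k=\sqrt b\,\bar Y_k$, $Z=Z_1$, $\delta=(2a)^{-1/2}$, and
\[
U=\delta\sum_{k=1}^a(Z_k^2-v),\qquad V=a^{-1/2}\sum_{k=1}^aZ_k .
\]
Since $(a-1)\bme=\sum_kZ_k^2-V^2$, we have
\begin{equation}\label{TU}
T+B=\frac a{a-1}\bigl\{U-\delta(V^2-v)\bigr\}.
\end{equation}
Finally, let $\omega(x)=\min(x^2,x^4)$, and for real $t$ and $\theta$ put
\[
\chi(z)=e^{it(z^2+\theta z)},\qquad\varphi_\theta(t)=E\chi(Z),\qquad
\varphi=\varphi_0,\qquad\ell_t=\ell(b/|t|),\qquad
\eta^2=\frac{t^2}b+\frac{|t|\ell_t}{\sqrt b},
\]
with $\ell_0=0$. Constants may depend on $\theta$, which is zero in every
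application except Lemma~\ref{lem_joint}. By \eqref{ellprop}, if $t=\delta s$ and
$|t|\le1$, then
\begin{equation}\label{scale}
\eta^2\le C|t|\ell_t,\qquad a|t|\ell_t\le C(|s|+s^2)L .
\end{equation}

The first lemma compares the batches with independent copies.

\begin{lemma}\label{lem_factor}
In setting (G) there are $t_0,b_0>0$, depending only on $\lambda$ and $\theta$,
with the following property. For $a\ge1$ and $b\ge b_0$ there is a continuous
function $\Lambda$ on $[-t_0,t_0]$ such that $\Lambda(0)=0$,
$E\prod_{k\le a}\chi(Z_k)=e^{\Lambda(t)}$, and
\[
|\Lambda(t)-a\log\varphi_\theta(t)|\le Ca\eta^2,\qquad
\Bigl\|E\Bigl(\prod_{k\le a}\chi(Z_k)\Bigm|X_0\Bigr)-e^{\Lambda(t)}\Bigr\|_2
\le C\eta\,|e^{\Lambda(t)}| .
\]
\end{lemma}

\begin{proof}
Let $Qw(x)=E[\chi(Z)w(X_b)\mid X_0=x]$. By the Markov property, the conditional
expectation in the lemma is $Q^a1(X_0)$. Write $Q^k1=\mu_k+w_k$, where $\mu_k$ is
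a constant and $w_k$ is centered. Let $\bar\eta=C\eta$ be the bound in
Proposition~\ref{prop_ends}(i). Choose $t_0$ and $b_0$ so that
$|\varphi_\theta-1|\le1/8$, $2\bar\eta^2\le1/8$, and, by
Proposition~\ref{prop_ends}(ii), $\|Qw\|_2\le\|w\|_2/4$ for centered $w$. Then
\begin{equation}\label{recursion}
|\mu_{k+1}-\varphi_\theta\mu_k|\le\bar\eta\|w_k\|_2,\qquad
\|w_{k+1}\|_2\le\bar\eta|\mu_k|+\tfrac14\|w_k\|_2 .
\end{equation}
We claim that $\mu_k\ne0$ and $\|w_k\|_2\le2\bar\eta|\mu_k|$. This holds for
$k=0$. If it holds for $k$, then
$|\mu_{k+1}/\mu_k-\varphi_\theta|\le2\bar\eta^2$. Hence
$|\mu_{k+1}|\ge\frac34|\mu_k|$ and
$\|w_{k+1}\|_2\le\frac32\bar\eta|\mu_k|\le2\bar\eta|\mu_{k+1}|$, which proves the
claim. Each ratio $\mu_{k+1}/\mu_k$ is continuous in $t$ and lies within $1/4$ of
$1$. So $\Lambda=\sum_{k<a}\log(\mu_{k+1}/\mu_k)$, with principal logarithms, has
the stated properties.
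\end{proof}

The second lemma is a Berry--Esseen bound for $U$ given the starting point.

\begin{lemma}\label{lem_BE}
In setting (G), let $\eps=a^{-1/2}+L$. For all $a,b\ge1$,
\[
E\sup_x|P(U\le x\mid X_0)-\Phi(x)|\le C\eps .
\]
\end{lemma}

\begin{proof}
We may assume that $\eps\le\eps_0$ for a small constant $\eps_0$. Then $b\ge b_0$
by \eqref{ellprop}. Take $\theta=0$ and $t=\delta s$ with $|t|\le t_0$, and define
\begin{equation}\label{defR}
R(s)=\Lambda(t)-iatv+s^2/2,\qquad\text{so that}\qquad Ee^{isU}=e^{-s^2/2+R(s)} .
\end{equation}
Proposition~\ref{prop_batch} gives
$\log\varphi(t)=itv-t^2v^2+O(|t|^3+|t|\ell_t)$. Now use $at^2=s^2/2$,
$|v-1|\le CL$, Lemma~\ref{lem_factor} and \eqref{scale}. After decreasing $t_0$
and $\eps_0$, we get
\begin{equation}\label{Rbound}
|R(s)|\le C\bigl\{\delta|s|^3+(|s|+s^2)L\bigr\}\le1+s^2/4 .
\end{equation}
Also $\eta\le Ca^{-1/2}(|s|+s^2)^{1/2}$ by \eqref{scale}. Since
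$|e^R-1|\le|R|e^{|R|}$, Lemma~\ref{lem_factor} yields
\begin{equation}\label{cfbound}
E\bigl|E(e^{isU}\mid X_0)-e^{-s^2/2}\bigr|\le
C\eps\,(|s|^{1/2}+|s|^3)\,e^{-s^2/4}.
\end{equation}
Esseen's inequality \cite[XVI.3]{feller} bounds the Kolmogorov distance between
$\Phi$ and a law with characteristic function $\phi$ by
$\int_{-A}^A|\phi(s)-e^{-s^2/2}|\,|s|^{-1}ds+C/A$. Apply it given $X_0$ with
$A=t_0/\delta$, and take expectations.
\end{proof}

In \eqref{TU} the sample mean enters at the order $a^{-1/2}$. The third lemma will
show that it cannot cancel the skewness of $U$.

\begin{lemma}\label{lem_joint}
In setting (G), if $a,b\to\infty$ and $L\to0$, then $(U,V)$ converges in law to a
pair of independent standard normal variables, and $V^2$ is uniformly integrable.
\end{lemma}

\begin{proof}
Both $Z$ and $V$ converge in law to a standard normal variable $N$, and their
variances tend to $1$. So $Z^2$ and $V^2$ are uniformly integrable. Fix $s\ne0$
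and $s'$, and put $t=\delta s$ and $\theta=\sqrt2s'/s$. By Lemma~\ref{lem_factor}
and \eqref{scale},
\[
Ee^{isU+is'V}=\exp\{a\log\varphi_\theta(t)-iatv+o(1)\}.
\]
Let $\xi=e^{itZ^2}-1$ and $\xi'=e^{is'Z/\sqrt a}-1$. Then
$\varphi_\theta(t)=\varphi(t)+E\xi'+E\xi\xi'$, and $aE\xi'\to-s'^2/2$. By
Proposition~\ref{prop_batch}, $aE|\xi|^2\le4aE\omega(\sqrt{|t|}\,Z)$ is bounded.
Also $a|\xi'|^2\le s'^2Z^2$. By the Cauchy--Schwarz inequality, $a\xi\xi'$ is
uniformly integrable. It converges in law to $-ss'N^3/\sqrt2$, so
$aE\xi\xi'\to0$. Hence $a\log\varphi_\theta(t)=a\log\varphi(t)-s'^2/2+o(1)$. As in
\eqref{Rbound}, $a\log\varphi(t)-iatv\to-s^2/2$. The case $s=0$ is the CLT for
$V$.
\end{proof}

The last lemma contains the converse.

\begin{lemma}\label{lem_converse}
In setting (G), let $a,b\to\infty$ and let $\zeta=\zeta_n\ge0$ be constants. Put
\[
D=\sup_x|P(T+B-\zeta\le x)-\Phi(x)|,\qquad\eps'=a^{-1/2}+L+\zeta .
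\]
If $D\to0$, then $\eps'\to0$, and $D\ge c\eps'-Cb^{-1}\log b$ for large $n$.
\end{lemma}

\begin{proof}
Let $\Psi(w)=e^{-w-w^2/4}$, so that
\[
\Psi(0)=1,\qquad\Psi'(0)=-1,\qquad\Psi''(0)=\Psi'''(0)=\tfrac12 .
\]
Write $\Psi(w)=\int e^{isw}\hat\Psi(s)\,ds$, and note that
$|\hat\Psi(s)|\le Ce^{-s^2}$. Define
\[
\psi(z)=\Psi(z^2)-1+z^2,\qquad
J(s)=a\{\varphi(\delta s)-1-i\delta sv\}+\tfrac34s^2 .
\]
Since $|e^{ix}-1-ix|\le2\min(|x|,x^2)$, Proposition~\ref{prop_batch} gives, for
all real $s$,
\begin{equation}\label{Jdom}
|J(s)|\le C(1+s^2)\{1+aE\omega(\sqrt\delta Z)\}\le C(1+s^2)(1+L).
\end{equation}
We have $a\delta^2=1/2$, and $a\delta\ell_\delta\ge cL$ by \eqref{ellprop}. So
Fubini's theorem and Proposition~\ref{prop_lower} give
\begin{equation}\label{Jlower}
\int J\hat\Psi=aE\psi(\sqrt\delta Z)-\tfrac38
\ge\bigl(\tfrac12-o(1)\bigr)\delta+cL-C\frac{\log b}b .
\end{equation}
Next we compare $J$ with the function $R$ of \eqref{defR}. By
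Proposition~\ref{prop_batch} and the Taylor series of the logarithm,
\[
\log\varphi(t)=\varphi(t)-1-\tfrac12(itv)^2-\tfrac76(itv)^3+O(t^4+t^2\ell_t).
\]
By \eqref{scale}, $at^2\ell_t\le C(1+|s|^3)\delta L$ and
$a\eta^2\le C(1+s^2)(b^{-1}+Lb^{-1/2})$ when $t=\delta s$. Hence, by
Lemma~\ref{lem_factor} and \eqref{vbound}, for $|s|\le t_0/\delta$,
\begin{equation}\label{RJ}
\bigl|R(s)-J(s)+\tfrac7{12}\delta(is)^3\bigr|\le
C(1+s^4)\Bigl(\frac1a+\frac1b+\frac L{\sqrt a}+\frac L{\sqrt b}\Bigr).
\end{equation}
None of \eqref{Jdom}--\eqref{RJ} requires $L$ to be bounded.

\emph{Step 1: $\eps'\to0$.} Let $\zeta'=(1-1/a)\zeta$. By \eqref{TU}, $D\to0$
implies $U-\zeta'\dto\N(0,1)$. So $\exp\{R(s)-is\zeta'\}\to1$ uniformly on compact
intervals. The exponent is continuous and vanishes at $s=0$, so it tends to $0$.
By \eqref{RJ}, $J(s)-is\zeta'=o(1+L)$ for each $s$. Divide by $1+L+\zeta$ and
integrate against $\hat\Psi$. Dominated convergence applies by \eqref{Jdom}, and
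$\int is\hat\Psi(s)\,ds=-1$. Therefore
\[
\int J\hat\Psi+\zeta'=o(1+L+\zeta).
\]
By \eqref{Jlower}, $cL+\zeta'\le o(1+L+\zeta)$, which forces $L+\zeta\to0$.

\emph{Step 2: the lower bound.} Let $\Upsilon(y)=\sqrt2\exp\{1-(y+2)^2/2\}$. For
standard normal $N$ we have $E\Upsilon(N+w)=\Psi(w)$, that is,
$\hat\Upsilon(s)e^{-s^2/2}=\hat\Psi(s)$. By Step 1, \eqref{Rbound} applies and
gives $|e^R-1-R|\le C\eps'^2(1+s^6)e^{s^2/4}$ for $|s|\le t_0/\delta$. Both
$\hat\Upsilon$ and $\hat\Psi$ have Gaussian decay, so the range $|s|>t_0/\delta$
contributes $o(\delta)$ to the Fourier integrals. By \eqref{RJ} and
\eqref{Jlower},
\begin{align}
E\Upsilon(U)-E\Upsilon(N)&=\int_{|s|\le t_0/\delta}R\hat\Psi+o(\eps')
=\int J\hat\Psi-\tfrac7{24}\delta+O(1/b)+o(\eps')\notag\\
&\ge\tfrac5{24}\delta+cL-C\frac{\log b}b-o(\eps').\label{testU}
\end{align}
Put $\Xi=\delta(V^2-v)+\zeta$. Since $(1+|y|)\Upsilon'(y)$ is bounded, removing
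the factor $a/(a-1)$ from \eqref{TU} changes $E\Upsilon(T+B-\zeta)$ by $O(1/a)$.
Uniform integrability of $V^2$ gives $E\min(|\Xi|,\Xi^2)=o(\eps')$. So by Taylor's
formula,
\[
E\Upsilon(T+B-\zeta)=E\Upsilon(U)-E[\Upsilon'(U)\,\Xi]+o(\eps').
\]
By Lemma~\ref{lem_joint}, $E[\Upsilon'(U)(V^2-v)]\to0$ and
$E\Upsilon'(U)\to\Psi'(0)=-1$. The right side is therefore
$E\Upsilon(U)+\zeta+o(\eps')$. Combine this with \eqref{testU} and with
$|E\Upsilon(T+B-\zeta)-E\Upsilon(N)|\le D\int|\Upsilon'|$.
\end{proof}

We can now prove the main results.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
(i) Write $V=V_1+V_2$, where $V_1$ comes from the first $a_1=\lfloor a/2\rfloor$
batches and $V_2$ from the other $a_2=a-a_1$. Since $V^2\le4\max(V_1^2,V_2^2)$,
\[
0\le P(U-\delta V^2\le x)-P(U\le x)\le\sum_{j=1}^2P(x<U\le x+4\delta V_j^2).
\]
For $j=1$, condition on $X_0,\dots,X_{a_1b}$. Then $V_1$ is fixed, and $U$ is a
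constant plus $\sqrt{a_2/a}$ times the statistic of Lemma~\ref{lem_BE} for $a_2$
batches started at $X_{a_1b}$. We have $a_1,a_2\ge a/3$, so by \eqref{ellprop}
replacing $a$ by $a_j$ multiplies $\eps$ by at most a constant. Hence the
probability is at most $C\delta EV_1^2+C\eps\le C\eps$. For $j=2$, condition on
$(X_i)_{i>a_1b}$ and apply Lemma~\ref{lem_BE} to the time-reversed chain, whose
operator $K^*$ also has norm $\lambda$. Thus the Kolmogorov distance between
$U-\delta V^2$ and $\N(0,1)$ is at most $C\eps$. The shift $\delta v$ and the
factor $a/(a-1)$ in \eqref{TU} add at most $Ca^{-1/2}$. This bounds $\Delta^*$.
The bound on $\Delta$ follows from $\Delta\le\Delta^*+|B|$ and \eqref{vbound}.

(ii) The upper bound is (i). If the lower bound failed, the ratio of the left side
to the right side would tend to $0$ along a subsequence. Then $\Delta^*\to0$ along
it, and Lemma~\ref{lem_converse} with $\zeta=0$ shows that the ratio is bounded
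away from $0$, a contradiction.

(iii) Argue as in (ii) with $\zeta=B$, so that $D=\Delta$. By \eqref{bias}, $B$ is
eventually positive and has order $\sqrt a/b$. The term $b^{-1}\log b$ is
$o(\eps')$, because $a^{-1/2}+\sqrt a/b\ge2b^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Parts (i) and (ii) follow at once from Theorem~\ref{thm_main} and \eqref{vbound}.
Let $\bar\Pi(x)=\Pi(|f|>x)$. Then
\[
\bar\Pi(\tau)\le E_\pi\omega(f/\tau)
=4\tau^{-4}\int_0^\tau x^3\bar\Pi(x)\,dx+2\tau^{-2}\int_\tau^\infty x\bar\Pi(x)\,dx .
\]
So for $2<p<4$, the quantity $E_\pi\omega(f/\tau)$ is $o(\tau^{-p})$, or
$O(\tau^{-p})$, exactly when $\bar\Pi(\tau)$ is. Now $L=ab\,E_\pi\omega(f/\tau_n)$
with $\tau_n^2=b\sqrt a$. If $b\asymp n^\beta$, then
$\tau_n\asymp n^{(1+\beta)/4}$, and by monotonicity it suffices to check these
orders along $\tau_n$. Taking $p=4/(1+\beta)$ gives (iii).

For (iv), write $b=y\sqrt n$. Then
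$a^{-1/2}+\sqrt a/b\asymp n^{-1/4}(y^{1/2}+y^{-3/2})$. This is at least
$cn^{-1/4}$, and it is $O(n^{-1/4})$ exactly when $y\asymp1$. In that case
$\tau_n\asymp n^{3/8}$, and $L=O(n^{-1/4})$ means
$E_\pi\omega(f/\tau_n)=O(\tau_n^{-10/3})$. Now apply Theorem~\ref{thm_main}(iii).

Finally, a Harris ergodic chain converges to $\Pi$ in total variation from any
initial law. It can therefore be coupled with the stationary chain so that the two
paths agree after an almost surely finite time \cite{goldstein}. Let $A$ be the
sum over all $i\ge1$ of the differences of $f(X_i)$ between the paths. When $b$
exceeds the coupling time, only the first batch differs, and the two values of
$(a-1)\bme$ differ by at most $2|A|\,|Z_1-V/\sqrt a|\,b^{-1/2}+A^2/b=o_P(1)$. So
the two values of $T$ differ by $o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_geo}]
It suffices to prove Lemma~\ref{lem_BE} in setting (E), for the chain and its
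reversal, with $\eps=a^{-1/2}+L+(\log n)^4/b$. The proof of
Theorem~\ref{thm_main}(i) and the coupling argument then apply unchanged. We use
only \eqref{mix}, so the two directions of time are treated alike. Assume again
that $\eps\le\eps_0$. Then $n$ is large and $b\ge(\log n)^4$.

Let $t=\delta s$ with $n^{-2}\le|t|\le t_0$, so that $\eta\ge n^{-3}$.
Proposition~\ref{prop_ends}(i) now holds with the bound $\bar\eta=C\eta\log n$.
Since $(\log n)^2\le\sqrt b$, we have $\bar\eta^2\le C|t|$ and
$a\bar\eta^2\le C(|s|+s^2)\eps$. As $|w_k|\le2$, Proposition~\ref{prop_ends}(ii)
gives \eqref{recursion} with an extra term $C\rho^{b/2}\le\bar\eta n^{-4}$ in the
second inequality. So the induction of Lemma~\ref{lem_factor} runs, with
$2\bar\eta$ in place of $\bar\eta$, as long as $|\mu_k|\ge n^{-4}$.

If $|\mu_k|\ge n^{-4}$ for all $k<a$, we obtain \eqref{Rbound} with $\eps$ in
place of $L$, and then \eqref{cfbound}. Otherwise, let $k<a$ be the first index
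with $|\mu_k|<n^{-4}$. Since $Q$ is a contraction of $L^2$,
\[
\|Q^a1\|_2\le|\mu_k|+\|w_k\|_2\le2n^{-4}.
\]
The estimates behind \eqref{Rbound} also give
$n^{-4}>|\mu_k|\ge(|\varphi(t)|-8\bar\eta^2)^a\ge e^{-1-s^2}$, so
$e^{-s^2/2}\le Cn^{-2}$. In both cases \eqref{cfbound} holds with $Cn^{-2}$ added
on the right. This adds $O(n^{-2}\log n)$ to Esseen's integral. For $|t|<n^{-2}$,
the left side of \eqref{cfbound} is at most $|s|(E|U|+1)\le C\sqrt a\,|s|$, which
contributes $O(1/n)$. Both additions are $O(a^{-1/2})$.
\end{proof}

\section{Illustration}\label{sec_illus}

Both examples use the normal Gibbs sampler of \cite[Section 3.1]{cbk}. Its
marginal chain is $X_{i+1}=X_i/2+e_{i+1}$ with i.i.d.\ $e_i\sim\N(0,3/8)$, and
$\Pi=\N(0,1/2)$. The Markov operator is diagonal in the Hermite basis with
eigenvalues $2^{-j}$. Hence $\lambda=1/2$, and $\Gamma>0$ for every nonconstant
square integrable $f$.

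\subsection{Toy example: the effect of the batch size}

Let $f(x)=x$. Then $\gamma_k=2^{-k-1}$, $\sigma_f^2=3/2$, $\Gamma=2$ and
$L_n=O(1/b_n)$. For $b_n\asymp n^\beta$ with $1/3\le\beta<1$,
Theorem~\ref{thm_main}(iii) gives
\[
\Delta_n\asymp n^{-(1-\beta)/2}+n^{-(3\beta-1)/2}.
\]
The exact order is $n^{-1/4}$ for $\beta=1/2$ and $n^{-1/10}$ for $\beta=0.4$. For
$b_n\sim n^{1/3}$ we have $B_n\to2\sqrt2/3$. The nominal $95\%$ interval
$\bme(1\pm1.96\sqrt{2/a_n})$ then has limiting coverage
\[
\Phi(1.96+2\sqrt2/3)-\Phi(-1.96+2\sqrt2/3)\approx0.84 .
\]
This agrees with the simulations in \cite[Table 1]{cbk}. At $n=500{,}000$ they
report coverages $0.949$, $0.941$ and $0.834$ for $\beta=1/2$, $0.4$ and
$1/3+10^{-5}$.

\subsection{Heavy-tailed example: the effect of the function}

Let $f(x)=\exp(x^2/\kappa)$ with $\kappa>2$. Up to a constant, this is the
importance weight for a normal law with larger variance than $\Pi$. Its tail
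satisfies $\Pi(f>y)\asymp y^{-\kappa}(\log y)^{-1/2}$, so the theorem of
\cite{cbk} applies only for $\kappa>8$. Take $b_n\asymp\sqrt n$. The formula for
$E_\pi\omega(f/\tau)$ in the proof of Corollary~\ref{cor} and
Theorem~\ref{thm_main}(iii) give
\[
\Delta_n\asymp
\begin{cases}
1,&2<\kappa<8/3,\\
n^{1-3\kappa/8}(\log n)^{-1/2},&8/3\le\kappa<10/3,\\
n^{-1/4},&\kappa\ge10/3 .
\end{cases}
\]
The CLT holds exactly for $\kappa\ge8/3$. At $\kappa=8/3$ it holds although
$E_\pi f^{8/3}=\infty$, and the rate is $(\log n)^{-1/2}$.

\appendix
\section{Proofs of Results Used in Lemmas~\ref{lem_factor}--\ref{lem_converse}}

Write $S_m(u)=\sum_{i=1}^mu(X_i)$, and let $\cum_j$ denote the $j$-th cumulant.
Propositions~\ref{prop_mom}--\ref{prop_ends} hold in both settings. The first uses
the classical largest-gap argument; see \cite{saulis}, and
\cite[Proposition A.2]{cbk} for fourth moments.

\begin{proposition}\label{prop_mom}
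If $E_\pi u=0$, $m\ge1$ and $2\le j\le6$, then
\[
|\cum_j(S_m(u))|\le Cm\|u\|_{j\vartheta}^j,\qquad
\|E(S_m(u)^2\mid X_0)-ES_m(u)^2\|_2\le C\|u\|_{4\vartheta}^2,
\]
whenever the norms on the right are finite. The second bound also holds if the sum
starts at $i=0$, and for the reversed chain.
\end{proposition}

\begin{proof}
Write $u_i=u(X_i)$. Take indices $i_1\le\dots\le i_j$ with largest consecutive gap
$d$, and split them into two groups at that gap. The joint cumulant of
$u_{i_1},\dots,u_{i_j}$ is a polynomial in their mixed moments. By \eqref{mix} and
H\"older's inequality, factorizing a moment of order $k$ across the gap changes it
by at most $C\rho^d\|u\|_{j\vartheta}^k$. Once all moments are factorized, the
polynomial is a joint cumulant of two independent groups, which is zero. So the
cumulant is at most $C\rho^d\|u\|^j_{j\vartheta}$ in absolute value. At most
$Cm(d+1)^{j-1}$ tuples have largest gap $d$, and summing gives the first bound.

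For $0\le i\le k$, \eqref{mix} bounds $\|E(u_iu_k\mid X_0)-Eu_iu_k\|_2$ by
$C\rho^i\|u\|_{4\vartheta}^2$. The same norm is at most
$\|u_iE(u_k\mid X_i)\|_2\le C\rho^{k-i}\|u\|_{4\vartheta}^2$. Hence it is at most
$C\rho^{k/2}\|u\|_{4\vartheta}^2$, which is summable over $0\le i\le k$.
\end{proof}

From now on $0<t\le1$ and $\tau=\sqrt{b/t}$. The statements for negative $t$
follow by complex conjugation. Let $f^\tau=f1\{|f|\le\tau\}$,
$g=f^\tau-E_\pi f^\tau$ and $h=f-g$. Then $Z=G+H$ with $G=S_b(g)/\sqrt b$ and
$H=S_b(h)/\sqrt b$. Comparing powers of $|f|/\tau$ on $\{|f|\le\tau\}$ and on its
complement gives, in both settings,
\begin{equation}\label{trunc}
\begin{gathered}
\|g\|_{2\vartheta}\le C,\qquad
\|g\|_{j\vartheta}^j\le C\tau^{j-2}\ell_t\quad(j=4,6),\\
\|h\|_{2\vartheta}^2\le C\ell_t,\qquad
\|h\|_r^r\le C\tau^{r-2}\ell_t\quad(r=1,\tfrac43).
\end{gathered}
\end{equation}
Consequently
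\begin{equation}\label{trunc2}
\|g\|_{3\vartheta}^3\le\|g\|_{2\vartheta}\|g\|_{4\vartheta}^2\le C\tau\sqrt{\ell_t},
\qquad\|g\|_{4\vartheta}\|h\|_{4/3}\le C\ell_t .
\end{equation}
The same bounds hold with $f^\tau$ in place of $g$.

\begin{proposition}\label{prop_batch}
We have $t^3EG^6+tEH^2\le C(t^3+t\ell_t)$, $E\omega(\sqrt tZ)\le C(t^2+t\ell_t)$,
and
\[
\varphi(t)=1+itv+\tfrac32(itv)^2+O(t^3+t\ell_t).
\]
\end{proposition}

\begin{proof}
Proposition~\ref{prop_mom} gives $EH^2\le C\ell_t$. Split $S_b(g)$ at time $i$ and
apply the second bound of that proposition in both directions of time. This gives
$E(S_b(g)^2\mid X_i)\le Cb+W_i$, where $W_i\ge0$ and
$\|W_i\|_2\le C\|g\|_{4\vartheta}^2$. By \eqref{trunc} and \eqref{trunc2},
\[
E|GH|\le\frac1b\sum_{i=1}^bE\bigl[|h(X_i)|(Cb+W_i)^{1/2}\bigr]
\le C\bigl(\sqrt b\,\|h\|_1+\|h\|_{4/3}\|g\|_{4\vartheta}\bigr)\le C\ell_t .
\]
So $E|Z^2-G^2|\le C\ell_t$. In particular $EG^2=v+O(\ell_t)$ and
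$\varphi(t)=Ee^{itG^2}+O(t\ell_t)$.

By Proposition~\ref{prop_mom}, the cumulants of $\sqrt tG=S_b(g)/\tau$ of orders
$2,3,4,6$ are $O(t)$, $O(t\sqrt{\ell_t})$, $O(t\ell_t)$ and $O(t\ell_t)$. For a
centered variable, the fourth moment is $\cum_4+3\cum_2^2$ and the sixth is
$\cum_6+15\cum_4\cum_2+10\cum_3^2+15\cum_2^3$. Therefore
\[
t^2EG^4=3t^2v^2+O(t\ell_t),\qquad t^3EG^6\le C(t^3+t\ell_t).
\]
Taylor's formula for $e^{itG^2}$ gives the expansion of $\varphi$. The bound on
$E\omega(\sqrt tZ)$ follows from $\omega(x+y)\le16x^4+4y^2$.
\end{proof}

\begin{proposition}\label{prop_ends}
\leavevmode
\begin{enumerate}
\item For $i\in\{0,b\}$, the norm $\|E(\chi(Z)\mid X_i)-\varphi_\theta(t)\|_2$ is
at most $C\eta$ in setting (G), and at most $C\eta\log(2+1/\eta)$ in setting (E).
\item If $E_\pi w=0$, then
$\|E(\chi(Z)w(X_b)\mid X_0)\|_2\le C\sqrt t\,\|w\|_2+C\rho^{b/2}\|w\|_{2\vartheta}$.
\end{enumerate}
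\end{proposition}

\begin{proof}
(i) Let $Z^{(j)}=b^{-1/2}\sum_{i=j}^bf(X_i)$ and
$\xi_j=\chi(Z^{(j)})-\chi(Z^{(j+1)})$. Then $\chi(Z)=1+\sum_{j=1}^b\xi_j$, and
$\xi_j$ is a function of $(X_i)_{i\ge j}$. Fix $j$, and write $Y=f(X_j)$,
$Y'=|f^\tau(X_j)|$ and $S(u)=\sum_{j<i\le b}u(X_i)$. We have
\[
|\xi_j|\le\min\bigl\{2,\;\tau^{-2}(Y^2+2|YS(f)|)\bigr\}+|\theta Y|\,t/\sqrt b .
\]
Separate the event $|Y|>\tau$, write $f=g+h$, and use $\min(1,x^2)\le|x|$ for the
term with $h$. This gives
\[
E|\xi_j|^2\le C\bigl\{E\omega(Y/\tau)+\tau^{-4}E[Y'^2S(g)^2]
+\tau^{-2}E[Y'|S(h)|]+t^2/b\bigr\}.
\]
Here $E\omega(Y/\tau)\le C\tau^{-2}\ell_t$. By Proposition~\ref{prop_mom} and
\eqref{trunc}, $E[Y'^2S(g)^2]\le C(b+\tau^2\ell_t)$. Applying the reversed form of
\eqref{mix} to each $E[Y'|h(X_i)|]$ gives
\[
E[Y'|S(h)|]\le Cb\|h\|_1+C\|f^\tau\|_{4\vartheta}\|h\|_{4/3}\le C\sqrt b\,\ell_t .
\]
Since $\tau^{-2}=t/b$, we obtain $\|\xi_j\|_2\le C\eta$. By \eqref{mix},
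$\|E(\xi_j\mid X_0)-E\xi_j\|_2$ is at most $C\rho^j\eta$ in (G). In (E) it is at
most $C\min(\eta,\rho^j)$, because $|\xi_j|\le2$. Summing over $j$ proves the case
$i=0$. The case $i=b$ follows by reversing time, with $\rho^{j-1}$ in place of
$\rho^j$.

(ii) Write $Z=Z'+Z''$, splitting the batch after $\lfloor b/2\rfloor$ terms. Then
$|\chi(Z)-1|\le W'+W''$, where $W'=\min\{2,t(2Z'^2+|\theta Z'|)\}$ and $W''$ is
defined in the same way from $Z''$. Both have $L^2$ norm at most $C\sqrt t$. Let
$\|u\|_2=1$. Applying \eqref{mix} to $w(X_b)$, $|w(X_b)|$ and $W''|w(X_b)|$ in
turn gives
\begin{align*}
|E[u(X_0)w(X_b)]|&\le C\rho^b\|w\|_{2\vartheta},\\
E|u(X_0)W'w(X_b)|&\le E|u(X_0)W'|\;E_\pi|w|+C\rho^{b/2}\|w\|_{2\vartheta},\\
E|u(X_0)W''w(X_b)|&\le E_\pi|u|\;E|W''w(X_b)|+C\rho^{b/2}\|w\|_{2\vartheta}.
\end{align*}
Each product of expectations is at most $C\sqrt t\|w\|_2$. Add the three bounds
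and take the supremum over $u$.
\end{proof}

The remaining results are for setting (G). Let
$M_k=E(\sqrt tZ\mid X_1,\dots,X_k)$ for $1\le k\le b$, let $M_k=0$ for $k\le0$,
and put $d_k=M_k-M_{k-1}$. With $u_k=\sum_{j=0}^{b-k}K^jf$,
\begin{equation}\label{doob}
\tau M_k=S_{k-1}(f)+u_k(X_k)\quad(k\ge1),\qquad
\tau d_k=u_k(X_k)-Ku_k(X_{k-1})\quad(k\ge2).
\end{equation}
In particular $Ed_k^2\le Ct/b$ for all $k$.

\begin{proposition}\label{prop_nocancel}
In setting (G), $E\omega(d_k)\ge c\,t\ell_t/b$ for $2\le k\le b$.
\end{proposition}

\begin{proof}
By \eqref{doob}, $E(\tau d_k\mid X_k)=(I-K^*K)u_k(X_k)$. Also
$(I-K)u_k=(I-K^{b-k+1})f$. So the linear map
\[
\mathcal A\xi=(I-K^{b-k+1})^{-1}(I-K)(I-K^*K)^{-1}E(\xi-E\xi\mid X_k=\cdot\,)
\]
sends $d_k$ to $f/\tau$. Both $K^*K$ and $K^{b-k+1}$ are Markov operators that
preserve $\Pi$ and have norm at most $\lambda$ on $L^2_0(\pi)$. By Riesz--Thorin
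interpolation, their powers decay geometrically on centered functions in $L^4$ as
well. Summing the Neumann series shows that $\mathcal A$ is bounded from $L^2$ to
$L^2$ and from $L^4$ to $L^4$, with bounds depending only on $\lambda$. Hence
\[
t\ell_t/b=E_\pi\omega(f/\tau)
\le16\|\mathcal A(d_k1\{|d_k|\le1\})\|_4^4+4\|\mathcal A(d_k1\{|d_k|>1\})\|_2^2
\le CE\omega(d_k).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop_lower}
Let $\psi(z)=\Psi(z^2)-1+z^2$ with $\Psi(w)=e^{-w-w^2/4}$. In setting (G), as
$t\to0$ and $b\to\infty$,
\[
E\psi(\sqrt tZ)\ge\tfrac34t^2+(1-o(1))\,t^3+c\,t\ell_t-Ct^2\frac{\log b}b .
\]
\end{proposition}

\begin{proof}
Write $|z|_*=\min(1,|z|)$, $\nu=t^2+t\ell_t$, and
\[
F(z)=\psi''(z)=2\{1+\Psi'(z^2)\}+4z^2\Psi''(z^2).
\]
We have $\Psi'(0)=-1$ and $\Psi''(w)=\{(1+w/2)^2-1/2\}\Psi(w)>0$ for $w\ge0$. So
$F(z)>0$ for $z\ne0$. Moreover $F-2$ is a Schwartz function, and
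$F(z)=3z^2+\frac52z^4+O(z^6)$. Therefore $c|z|_*^2\le F(z)\le C|z|_*^2$, the
function $\psi$ is convex, and $c\omega\le\psi\le C\omega$. By Jensen's inequality
and Proposition~\ref{prop_batch},
\begin{equation}\label{M4}
E|M_j|_*^4\le CE\psi(M_j)\le CE\psi(M_b)\le C\nu\qquad(j\le b).
\end{equation}
Taylor's formula and the martingale property give
\begin{equation}\label{ito}
E\psi(M_b)=\sum_{k=1}^b\int_0^1(1-u)\,E[d_k^2F(M_{k-1}+ud_k)]\,du .
\end{equation}
We shall also use that, for all real $x$ and $d$,
\begin{equation}\label{elem}
\int_0^1(1-u)\,|x+ud|_*^2\,du\ge c|d|_*^2 .
\end{equation}
This holds because $|x+ud|\ge|d|/8$ for $u$ outside an interval of length $1/4$.

\emph{Step 1: one increment.} Let $m=\lceil A\log b\rceil$. By \eqref{mix}, we can
choose $A=A(\lambda)$ so that
\begin{equation}\label{decouple}
|E\xi\xi'-E\xi\,E\xi'|\le
Cb^{-2}\min\bigl(\|\xi\|_2\|\xi'\|_2,\;\|\xi\|_4\|\xi'\|_{4/3}\bigr)
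\end{equation}
whenever $\xi$ depends on $(X_i)_{i\le j}$ and $\xi'$ on $(X_i)_{i\ge j+m-1}$. Fix
$k$ and $u$, and write $d=d_k$ and $M_{k-1}+ud=y+y'+w$, where
\[
y=M_{k-2m},\qquad y'=M_{k-m}-M_{k-2m},\qquad w=M_{k-1}-M_{k-m}+ud .
\]
By \eqref{doob}, $d$ depends only on $(X_{k-1},X_k)$, and $w$ only on
$(X_i)_{i\ge k-m}$. By \eqref{M4}, each of $|d|_*$, $|y|_*$, $|y'|_*$, $|w|_*$ has
fourth moment at most $C\nu$. Since $F$, $F'$ and $F''$ are bounded,
\begin{equation}\label{mixed}
F(y+y'+w)\ge F(M_{k-m})+\{F(y+w)-F(y)\}-C|y'|_*|w|_* .
\end{equation}
We multiply by $|d|_*^2$ and treat the three terms in turn. For the first,
\eqref{decouple} gives
\[
E[|d|_*^2F(M_{k-m})]\ge E|d|_*^2\;EF(M_{k-m})-C\nu b^{-2}.
\]

For the second, write $F(y+w)-F(y)=\int e^{isy}(e^{isw}-1)\hat F(s)\,ds$, where
$\hat F$ is the Fourier transform of $F-2$. Apply \eqref{decouple} to
$\xi=e^{isy}-1$ and $\xi'=|d|_*^2(e^{isw}-1)$, for which
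$\|\xi\|_4\|\xi'\|_{4/3}\le C(1+s^2)\nu$. With $\bar F(x)=EF(y+x)$, this gives
\[
E[|d|_*^2\{F(y+w)-F(y)\}]\ge E[|d|_*^2\{\bar F(w)-\bar F(0)\}]-C\nu b^{-2}.
\]
Let $F_1=\bar F-F$. As $Ey=0$ and $Ey^2\le Ct$, we have $|F_1|+|F_1''|\le Ct$ on
$\R$. Also
\[
|F_1'(0)|=|E\{F'(y)-6y\}|\le CE\bigl[|y|\,|y|_*^2\bigr]\le C\sqrt{t\nu}.
\]
So $|F_1(x)-F_1(0)|\le Ct|x|_*^2+C\sqrt{t\nu}\,|x|_*$. For small $t$ it follows
that
\[
\bar F(x)-\bar F(0)=F(x)+F_1(x)-F_1(0)\ge c|x|_*^2-Ct\nu .
\]

For the third, use $|y'|_*|w|_*\le\epsilon|w|_*^2+\epsilon^{-1}|y'|_*^2$ with a
small constant $\epsilon$. Since $Ey'^2\le Cmt/b$, \eqref{decouple} gives
$E[|d|_*^2|y'|_*^2]\le C(mt^2+\nu)b^{-2}$. Altogether,
\begin{equation}\label{onestep}
E[|d|_*^2F(M_{k-1}+ud)]\ge E|d|_*^2\;EF(M_{k-m})+cE[|d|_*^2|w|_*^2]
-C\Bigl(\frac{t^2\nu}b+\frac{mt^2+\nu}{b^2}\Bigr).
\end{equation}

\emph{Step 2: summation.} In \eqref{ito}, write $d^2=|d|_*^2+(d^2-1)_+$. By
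\eqref{elem}, the second piece contributes at least $cE(d^2-1)_+$. For the first
piece, integrate \eqref{onestep} against $1-u$. By \eqref{elem}, its middle term
contributes at least $cE|d|_*^4$. Since $EF(M_{k-m})\le Ct$, replacing $E|d|_*^2$
by $Ed^2$ in its first term costs at most $CtE(d^2-1)_+$, which is absorbed for
small $t$. Now $|d|_*^4+(d^2-1)_+=\omega(d)$, and
$t^2\nu+\nu/b=t^4+t^2/b+o(t\ell_t)$. By Proposition~\ref{prop_nocancel},
\begin{equation}\label{summed}
E\psi(M_b)\ge\frac12\sum_{k=1}^bEd_k^2\;EF(M_{k-m})+c\,t\ell_t
-C\Bigl(t^4+\frac{mt^2}b\Bigr).
\end{equation}

\emph{Step 3: the Gaussian part.} Choose $z_0>0$ so that $F(z)\ge3z^2+2z^4$ for
$|z|\le z_0$. Then for all $z$,
\[
F(z)\ge3z^2+2z^41\{|z|\le z_0\}-3z^21\{|z|>z_0\}.
\]
We insert these three terms in \eqref{summed}. Since $\sum_kEd_k^2=tv$ and
$Ed_k^2\le Ct/b$, the first contributes
\[
\frac32\sum_{j\le k-m}Ed_j^2\,Ed_k^2\ge\frac34t^2v^2-C\frac{mt^2}b
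\ge\frac34t^2-C\frac{mt^2}b .
\]
For the second, fix $0<x<1$ and let $k=\lceil xb\rceil$. By \eqref{doob},
$(b/t)Ed_k^2=\|u_k\|_2^2-\|Ku_k\|_2^2\to\sigma_f^2=1$. By \eqref{doob} and the CLT
for $\bar f_n$, $M_{k-m}/\sqrt t\dto\N(0,x)$. Two applications of Fatou's lemma
give
\[
\liminf\;t^{-3}\sum_{k=1}^bEd_k^2\;E\bigl[M_{k-m}^41\{|M_{k-m}|\le z_0\}\bigr]
\ge\int_0^13x^2\,dx=1 .
\]
For the third, note that $(x+x')^21\{|x+x'|>z_0\}\le C(x^6+x'^2)$, and that $M_j$
is the sum of the conditional expectations of $\sqrt tG$ and $\sqrt tH$. By
Jensen's inequality and Proposition~\ref{prop_batch},
$E[M_j^21\{|M_j|>z_0\}]\le C(t^3+t\ell_t)$. So the third term contributes at least
$-C(t^4+t^2\ell_t)$, which is $o(t^3+t\ell_t)$. Since $M_b=\sqrt tZ$, substituting
the three bounds in \eqref{summed} proves the proposition.
\end{proof}

\end{document}
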